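# THE EXACT CLASS OF SCORES AND REGRESSION CONSTANTS FOR MULTIVARIATE RANK ORDER STATISTICS OF STATIONARY SEQUENCES

Claude

*Autonomous unpublished manuscript*

Consider all stationary sequences of random vectors, with continuous marginals and without ties, whose sequential empirical process has a continuous Gaussian limit and whose copula has continuous partial derivatives. We determine the square integrable kernels whose linear rank order statistic, formed with averaged scores, is asymptotically normal for all these sequences. For the product of a nonconstant regression function $c$ and a nonconstant scores function $\varphi$, the condition is that $\varphi$ have bounded Hardy–Krause variation and that $\hat c(\xi)=O(1/|\xi|)$. Thus $c$ may be unbounded or nowhere differentiable, but no Hölder condition of order less than one suffices. For each kernel outside the class we construct an ergodic sequence for which no norming gives a nondegenerate normal limit. For the weighted rank order process, in contrast, bounded variation of $c$ is necessary.

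*AMS subject classifications.* Primary 60F05, 62G10; Secondary 60G10.

*Key words and phrases.* Rank order process, stationary sequences, Hardy–Krause variation, Fourier transform, counterexamples.

**1. Introduction.** Rüschendorf [9] treats the statistics $\sum_j c_{nj}\varphi_n(R_{nj}/n)$ by writing them as integrals of a sequential rank order process. His only hypothesis on the dependence is weak convergence of the sequential empirical process. In return, the regression constants and the scores must define measures of bounded total variation. (For the weighted versions in [9], see Remark 3.1.)

Segers [10] and Bücher and Volgushev [2] have since weakened the differentiability condition of [9]. Radulović, Wegkamp and Zhao [8] and Radulović and Wegkamp [7] showed that convergence carries over to classes of functions of bounded variation, whatever the dependence. Unbounded weights and scores were treated under mixing rates by Shao and Yu [11] and by Berghaus, Bücher and Volgushev [1]. These results give sufficient conditions.

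Our purpose is to find the necessary and sufficient condition under Rüschendorf's hypothesis. We consider stationary sequences, and statistics generated by a fixed square integrable kernel $a(s,u)$, which need not be a product. For products, the two variation conditions have different fates. The condition on the scores is necessary. The condition on the regression constants can be relaxed, because of stationarity, and the exact condition is boundedness of $\xi\hat c(\xi)$.

Section 2 contains two Fourier inequalities. In Section 3 we use them to prove asymptotic normality under a condition on the kernel, called Condition F.

In Section 4 we construct stationary sequences with perturbations that the empirical process hardly detects. Superposing components on widely separated scales is a familiar source of counterexamples; cf. [4], [5]. The additional device here is to randomize the scale at which a perturbation can be detected. Section 5 applies the construction to the weighted empirical and rank order processes.

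In Section 6 we prove that Condition F is necessary. If the scores of a product kernel violate it, the counterexample can be taken absolutely regular. We do not claim that Condition F is necessary within that smaller class for every kernel.

**2. Two Fourier inequalities.** Let $\mathcal K$ be a real separable Hilbert space. Fourier transforms $\hat\gamma(\xi)=\int e^{-\mathrm i\xi s}\gamma(s)\,ds$ take values in its complexification. Put $J_{nj}=((j-1)/n,j/n]$. For $\gamma\in L^2([0,1];\mathcal K)$, extended by zero, define

$$[\gamma]=\sup_{\xi\in\mathbb R}|\xi|\,\|\hat\gamma(\xi)\|,\qquad \gamma_{nj}=n\int_{J_{nj}}\gamma(s)\,ds. \tag{2.1}$$

Let $\gamma^{(n)}$ be the step function equal to $\gamma_{nj}$ on $J_{nj}$.

LEMMA 2.1. *For all $n$,*

$$[\gamma^{(n)}]=\sup_\vartheta\Big\|\sum_{j=1}^{n+1}(\gamma_{nj}-\gamma_{n,j-1})e^{-\mathrm ij\vartheta}\Big\|\le[\gamma].$$

PROOF. The equality follows by direct integration, with $\xi=n\vartheta$. Suppose $[\gamma]<\infty$. The function $f(x)=n\int_{x-1/n}^x\gamma$ is continuous with compact support, $f(j/n)=\gamma_{nj}$, and $\|\hat f(\xi)\|\le n[\gamma]\,|1-e^{-\mathrm i\xi/n}|\,\xi^{-2}$. For $\vartheta\notin2\pi\mathbb Z$, Poisson summation gives

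$$\Big\|\sum_j\gamma_{nj}e^{-\mathrm ij\vartheta}\Big\|=n\Big\|\sum_l\hat f(n\vartheta+2\pi nl)\Big\|\le[\gamma]\sum_l\frac{|1-e^{-\mathrm i\vartheta}|}{(\vartheta+2\pi l)^2}=\frac{[\gamma]}{|1-e^{-\mathrm i\vartheta}|}.$$

Multiply by $|1-e^{-\mathrm i\vartheta}|$. □

LEMMA 2.2. *Let $G$ be $\mathbb Z$ or $\mathbb R$, with counting or Lebesgue measure. Let $D\in L^2(G;\mathcal K)$ vanish outside $[-b,b]$, and let $\|\hat D\|\le K$ everywhere. Then every measurable stationary $\mathcal K$-valued process $\psi$ satisfies*

$$E\Big(\int\langle D(x),\psi(x)\rangle\,dx\Big)^2\le K^2E\|\psi(0)\|^2 .$$

PROOF. By Plancherel's theorem and the Cauchy–Schwarz inequality,

$$\int\Big(\int\langle D(x),f(x+y)\rangle\,dx\Big)^2dy\le K^2\int\|f\|^2 .$$

Take for $f$ the restriction of $\psi$ to $[-z-b,z+b]$, and keep only $|y|\le z$ on the left. Take expectations, divide by $2z$ and let $z\to\infty$. □

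**3. The rank order process and a sufficient condition.** Let $(X_j)_{j\in\mathbb Z}$ be a strictly stationary sequence of $k$-dimensional vectors with continuous marginals and, a.s., no ties in any coordinate. We may take the one-dimensional marginals uniform on $[0,1]$. Let $C$ be the df of $X_j$. Let $G_n(t)=(G_{n1}(t_1),\dots,G_{nk}(t_k))$ be the vector of marginal empirical df's of $X_1,\dots,X_n$, so that $R_{nj}=nG_n(X_j)$ is the vector of ranks. Put

$$V_n(s,t)=n^{-1/2}\sum_{j=1}^{[ns]}\{I(X_j\le t)-C(t)\},\qquad L_n(s,t)=n^{-1/2}\sum_{j=1}^{[ns]}\{I(R_{nj}\le nt)-C(t)\}.$$

For such processes, $\|\cdot\|$ and $\Rightarrow$ refer to the uniform metric. Write $\mathbf 1=(1,\dots,1)$.

ASSUMPTION A. $V_n\Rightarrow V_0$, where $V_0$ is a centered, a.s. continuous Gaussian process. Its variance is positive when $s>0$ and $0<t_1\cdots t_k<1$.

ASSUMPTION B. For each $i$, the derivative $\partial C/\partial t_i$ exists and is continuous on $\{t:0<t_i<1\}$.

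Let $\mathfrak S$ be the class of all sequences as above that satisfy A and B. For these sequences,

$$L_n\Rightarrow L_0,\quad\text{a centered, a.s. continuous Gaussian process.} \tag{3.1}$$

This is the unweighted case of Theorem 3.3 in [9], as extended to the present form of B in Section 3 of [2].

Let $\mathfrak S_0\subset\mathfrak S$ consist of the sequences for which $X_j$ is uniform on $[0,1]^k$ and which are Bernoulli shifts, that is, $X_j=\Xi((\eta_{j+l})_{l\in\mathbb Z})$ with i.i.d. $\eta_l$. These sequences are ergodic. All our counterexamples will belong to $\mathfrak S_0$.

A *kernel* is a real function $a\in L^2([0,1]\times[0,1]^k)$. Let $a_n(j,l)$ be its mean over $J_{nj}\times J_{nl_1}\times\dots\times J_{nl_k}$, and put

$$\tilde S_n(a)=\sum_{j=1}^na_n(j,R_{nj}). \tag{3.2}$$

An *additive* kernel $b_0(s)+\sum_ib_i(u_i)$ contributes only $n$ times its integral to (3.2).

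CONDITION F. There are a probability measure $\nu$ on $[0,1]^k$ and a function $\gamma\in L^2(ds\otimes\nu)$ such that, a.e. and up to an additive kernel,

$$a(s,u)=\int I(u\le t)\,\gamma(s,t)\,d\nu(t),\qquad [\gamma]^2=\sup_\xi\ \xi^2\!\int|\hat\gamma(\xi,t)|^2\,d\nu(t)<\infty . \tag{3.3}$$

Here the Fourier transform acts on $s$, and $\mathcal K=L^2(\nu)$. For $a$ given by (3.3), let $\mu=\iint\gamma(s,t)C(t)\,ds\,d\nu$ and $S_n(\gamma)=n^{-1/2}(\tilde S_n(a)-n\mu)$. Then

$$S_n(\gamma)=n^{-1/2}\sum_{j=1}^n\int\!\!\int_{[0,1]^k}\gamma_{nj}(t)\{I(R_{nj}\le nt+w)-C(t)\}\,dw\,d\nu(t). \tag{3.4}$$

LEMMA 3.1. *Let A hold and fix $\nu$. If $\sup_m[\gamma_m]<\infty$ and $\|\gamma_m\|_1=\iint|\gamma_m|\,ds\,d\nu\to0$, then*

$$\lim_m\limsup_nP(|S_n(\gamma_m)|>x)=0\qquad\text{for all }x>0 .$$

PROOF. Put $Z_j(t)=n^{-1/2}\{I(X_j\le t)-C(t)\}$ and $W_n=\sum_{j=1}^n\int\gamma_{nj}Z_j\,d\nu$. On the event $\|V_n\|\le M$, the indicators of $R_{nj}\le nt+w$ and of $X_j\le t$ agree unless $|X_{ji}-t_i|\le(M+1)n^{-1/2}$ for some $i$. Hence

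$$E\,|S_n(\gamma)-W_n|\,I(\|V_n\|\le M)\le2k(M+1)\|\gamma\|_1 . \tag{3.5}$$

We split $Z_j$ into a moving average and a coboundary, as is customary in martingale approximation (cf. [13]). For $0<\delta<1$ and $b=\lceil\delta n\rceil$,

$$Z_j=\bar Z_j+Z_j'-Z_{j+1}',\qquad\bar Z_j=\frac1b\sum_{l=0}^{b-1}Z_{j+l},\qquad Z'_j=\frac1b\sum_{l=1}^{b-1}(Z_j+\dots+Z_{j+l-1}).$$

Let $\omega_n(\delta)$ be the largest uniform norm of a sum of at most $b$ consecutive terms among $Z_1,\dots,Z_{2n}$. Assumption A, applied to $V_{2n}$, gives $\lim_{\delta\to0}\limsup_nP(\omega_n(\delta)>\varepsilon)=0$ for every $\varepsilon>0$. Summation by parts gives

$$W_n=\sum_{j=1}^n\int\gamma_{nj}\bar Z_j\,d\nu+\sum_{j=1}^{n+1}\int(\gamma_{nj}-\gamma_{n,j-1})Z'_j\,d\nu .$$

On the event $\omega_n(\delta)\le\varepsilon$, the first sum is at most $\varepsilon\|\gamma\|_1/\delta$ in absolute value. On the same event, the second sum is unchanged if each $Z'_j(t)$ is truncated at $\pm\varepsilon$. The truncated sequence is stationary and has norm at most $\varepsilon$ in $L^2(\nu)$. By Lemmas 2.1 and 2.2, the truncated sum has second moment at most $[\gamma]^2\varepsilon^2$. With (3.5) we obtain

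$$P\Big(|S_n(\gamma)|>2x+\frac{\varepsilon\|\gamma\|_1}\delta\Big)\le P(\|V_n\|>M)+\frac{2k(M+1)\|\gamma\|_1}x+P(\omega_n(\delta)>\varepsilon)+\frac{[\gamma]^2\varepsilon^2}{x^2}.$$

Put $\gamma=\gamma_m$ and let successively $n\to\infty$, $m\to\infty$, $M\to\infty$, $\delta\to0$ and $\varepsilon\to0$. □

THEOREM 3.2. *Let $a$ satisfy Condition F. Then for every sequence in $\mathfrak S$ there are $\mu$ and $\sigma^2\ge0$ such that $n^{-1/2}(\tilde S_n(a)-n\mu)\Rightarrow N(0,\sigma^2)$.*

PROOF. Discard the additive part. For fixed $m$, and with $t_w=(t+w/n)\wedge\mathbf 1$, formula (3.4) and the Lipschitz property of $C$ give

$$S_n(\gamma^{(m)})=\sum_{l=1}^m\iint\gamma_{ml}(t)\Big\{L_n\Big(\frac lm,t_w\Big)-L_n\Big(\frac{l-1}m,t_w\Big)\Big\}\,dw\,d\nu(t)+O(n^{-1/2}).$$

By (3.1), this converges in law to some $N(0,\sigma_m^2)$. Lemma 2.1 gives $[\gamma-\gamma^{(m)}]\le2[\gamma]$, and $\|\gamma-\gamma^{(m)}\|_1\to0$. By Lemma 3.1, the upper limit in $n$ of the Prohorov distance between the law of $S_n(\gamma)$ and $N(0,\sigma_m^2)$ tends to zero as $m\to\infty$. These normal laws therefore form a Cauchy sequence, and the assertion holds with $\sigma^2=\lim\sigma_m^2$. □

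REMARK 3.1. We use the results of [9] only with the weight $r\equiv1$. The statements there for weights vanishing on the boundary rest on Theorem 2.2 of [9], which imposes its weight condition on the limit process alone. That theorem needs a further hypothesis. For a Brownian motion $W$, the processes $W(t)+\min(nt,n^{-1/8})$ converge uniformly to $W$, and $W(t)/t^{1/4}\to0$ as $t\to0$. Yet their suprema with weight $t^{1/4}$ diverge, as one sees at $t=n^{-9/8}$.

**4. A construction of stationary sequences.** Let $\mathcal H_d$ be the space of real functions on $[0,1]^k$ that have integral zero and are constant on the dyadic cubes of side $2^{-d}$. For $h\in\mathcal H=\bigcup_d\mathcal H_d$ put

$$h^\#(t)=\int_{[0,t]}h(u)\,du,\qquad|h|_*=\sup_t|h^\#(t)| .$$

A *signal* is a bounded measurable map $g$ from an interval into some $\mathcal H_d$. Signals that agree a.e. are identified. Put $\operatorname{osc}g=\sup_{x<y}|\int_x^yg|_*$.

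Take a signal $g$ on $[0,\ell)$, called the *pulse*, and extend it by zero. Take a Poisson process of rate $\rho$ on $\mathbb R$ whose points $\tau$ carry independent symmetric signs $\epsilon_\tau$. Retain the points that have no other point within distance $\ell$. The process

$$Y(x)=\sum_{\tau\text{ retained}}\epsilon_\tau\,g(x-\tau)$$

is called a *layer*. It is stationary, bounded and centered, and $Y(x)$ depends only on the signed points in $[x-2\ell,x+\ell]$. Its *visibility* is

$$v(Y)=\sup_{z>0}E\min\Big(1,\ z^{-1/2}\sup_{0\le x\le z}\Big|\int_0^xY\Big|_*\Big). \tag{4.1}$$

The integral $\int_0^xY$ consists of at most two incomplete pulses and a signed sum of complete ones. Doob's inequality, applied conditionally on the points, gives

$$E\sup_{0\le x\le z}\Big|\int_0^xY\Big|_*\le2\big(1+(\rho z)^{1/2}\big)\operatorname{osc}g . \tag{4.2}$$

Also, $Y$ vanishes on $[0,z]$ except with probability at most $\rho(\ell+z)$. Treating $z\le\ell$ and $z>\ell$ separately, we get

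$$v(Y)\le2\ell+4\ell^{-1/2}\operatorname{osc}g\qquad\text{if }\rho=1,\ \ell\le1. \tag{4.3}$$

Now take finitely or infinitely many independent layers $Y_m$, with integer *scales* $n_m$, and put

$$y_{mj}=n_m^{1/2}\int_{(j-1)/n_m}^{j/n_m}Y_m(x)\,dx .$$

This function of $u$ is uniformly $O(n_m^{-1/2})$. We always take $n_m$ so large that $|y_{mj}(u)|\le2^{-m-1}$. Conditionally on the layers, let the $X_j$ be independent with densities

$$1+\sum_my_{mj}(u),\qquad u\in[0,1]^k . \tag{4.4}$$

LEMMA 4.1. *If $\sum v(Y_m)<\infty$, the sequence (4.4) belongs to $\mathfrak S_0$. If also $\sum\rho_m\ell_m<\infty$, it is absolutely regular.*

PROOF. Realize $X_j$ as a fixed function of $(y_{mj})_m$ and an independent uniform variable. Let $\eta_j$ consist of this variable and, for every $m$, the signed Poisson points in $((j-1)/n_m,j/n_m]$, measured from the left endpoint. This exhibits a Bernoulli shift. There are no ties. Since $Ey_{mj}=0$, each $X_j$ is uniform, and B holds.

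Let $H_j$ be the df of (4.4). Then $V_n=V_n'+\sum_mD_{nm}$, where

$$V_n'(s,t)=n^{-1/2}\sum_{j=1}^{[ns]}\{I(X_j\le t)-H_j(t)\},\qquad D_{nm}(s,t)=n^{-1/2}\sum_{j=1}^{[ns]}y^\#_{mj}(t).$$

The $H_j$ are uniformly Lipschitz. By the ergodic theorem, the conditional covariance function of $V_n'$ therefore converges a.s., at all arguments, to

$$(s\wedge s')\,E\{H_0(t\wedge t')-H_0(t)H_0(t')\}.$$

For independent vectors with uniformly bounded densities, convergence of the covariances implies convergence of the centered sequential empirical process to a continuous Gaussian process. This is a case of the bracketing central limit theorem ([12], Theorem 2.11.9), the bracketing numbers being polynomial uniformly in $n$. Thus $V'_n\Rightarrow V_0'$ conditionally on the layers, with a nonrandom limit law. In particular, $V_n'$ is asymptotically independent of the $D_{nm}$.

For fixed $m$, the sequence $(y_{mj})_j$ is stationary, bounded, centered and finitely dependent, with values in a finite-dimensional space. By Donsker's theorem for such sequences, $D_{nm}\Rightarrow D_m$, a centered continuous Gaussian process. Take $V_0',D_1,D_2,\dots$ independent. Choosing $z=n/n_m$ in (4.1) gives

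$$E\min(1,\|D_{nm}\|)\le v(Y_m)\qquad\text{for all }n,$$

and the same bound holds for $D_m$. Hence $\sum D_m$ converges uniformly a.s., and the tails of $\sum_mD_{nm}$ are small in probability, uniformly in $n$. It follows that $V_n\Rightarrow V_0'+\sum D_m$. The variance is positive where required, because the densities (4.4) are at least $\frac12$.

For the last assertion, fix $M$ and delete the Poisson points in $[-2\ell_m,2\ell_m]$ from every layer $m>M$. The sequence changes with probability at most $\varepsilon_M=4\sum_{m>M}\rho_m\ell_m$. In the modified sequence, $(X_j)_{j\le0}$ and $(X_j)_{j\ge q}$ are independent for large $q$. So the coefficients of absolute regularity satisfy $\limsup_q\beta(q)\le3\varepsilon_M$, and $\varepsilon_M\to0$. □

Let $\Phi$ be a measurable real functional of signals on $[0,1]$, with $\Phi(0)=0$ and $|\Phi(-g)|=|\Phi(g)|$. It is applied to longer signals by restriction.

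We say that statistics $S_n=S_n(X_1,\dots,X_n)$ *follow* $\Phi$ if, for any $m\ge1$ and any layers $Y_1,\dots,Y_{m-1}$ with fixed scales, there is a $K$ with the following property. For every last layer $Y$, placed at the scale $n_m=n$,

$$\limsup_nP(|S_n-\Phi(Y)|>x)\le K/x^2\qquad\text{for all }x>0. \tag{4.5}$$

The constant $K$ must not depend on $Y$.

We call $\Phi$ *unbounded* if there is a $p>0$ such that, for every $\varepsilon>0$, some layer satisfies

$$v(Y)\le\varepsilon,\qquad P(\Phi(Y)=0)\ge p,\qquad P(|\Phi(Y)|\ge1/\varepsilon)\ge p. \tag{4.6}$$

THEOREM 4.2. *Let $S_n$ follow an unbounded functional. Then there is a sequence in $\mathfrak S_0$ such that, for all constants $\alpha_n$ and $\beta_n>0$, the variables $S_n-\alpha_n$ are not tight, and $(S_n-\alpha_n)/\beta_n$ does not converge to an atomless law. If (4.6) can always be achieved with $\rho\ell\le\varepsilon$, the sequence can be taken absolutely regular.*

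PROOF. Put $n_0=1$, and suppose $m-1$ layers and scales have been chosen. Take $K$ from (4.5), and $x_m\ge1$ with $K/x_m^2<p/4$. Choose $Y_m$ by (4.6), with $\varepsilon\le2^{-m}$ and $1/\varepsilon\ge(m+2)x_m$. Then choose $n_m>n_{m-1}$ so large that $|y_{mj}|\le p2^{-m-2}/n_{m-1}$ and that, with these $m$ layers,

$$P(|S_{n_m}-\Phi(Y_m)|>x_m)\le p/4 .$$

Lemma 4.1 applies to the sequence built from all the layers. The layers after the $m$th change the law of $(X_1,\dots,X_{n_m})$ by at most $n_m\sum_{i>m}p2^{-i-2}/n_{i-1}\le p/4$ in total variation. Therefore

$$P(|S_{n_m}|\le x_m)\ge p/2,\qquad P(|S_{n_m}|\ge(m+1)x_m)\ge p/2. \tag{4.7}$$

If $(S_n-\alpha_n)/\beta_n$ is tight, then (4.7) forces $\inf_m\beta_{n_m}/(mx_m)>0$. This excludes $\beta_n\equiv1$. It also shows that the normed variable at $n=n_m$ has mass at least $p/2$ in an interval of length $O(1/m)$. Any limit law thus has an atom. □

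The next lemma shows that a signal need only have a small primitive, however rapidly it oscillates. Such a signal may be conspicuous on a bounded range of scales $z$. We string together many signals whose ranges are disjoint.

LEMMA 4.3. *Suppose that for every $\delta>0$ there is a signal $g$ on $[0,2]$ with $\operatorname{osc}g\le\delta$, such that $|\Phi(g(y+\cdot))|\ge1/\delta$ for all $y$ in a subset of $[0,1]$ of measure at least $\frac12$. Then $\Phi$ is unbounded.*

PROOF. Let $r\ge2$ be an integer and $\eta=1/r$. Choose such signals $g_1,\dots,g_r$ successively, with parameters $\delta_i$ and bounds $\kappa_i=\sup_x|g_i(x)|_*$, so that

$$\delta_i\le\eta^3,\qquad\delta_i\kappa_l\le\eta^2\quad(l<i).$$

Concatenate them into a pulse of length $\ell=2r$, and take $\rho=1/\ell$. The pulse has oscillation at most $\eta^2$. For $z>\eta$, the expectation in (4.1) is at most $2\eta^2(\eta^{-1/2}+1)\le4\eta$, by (4.2).

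Let $z\le\eta$. The probability that $[0,z]$ contains an endpoint of a copy of some $g_i$ is at most $(r+1)\rho z\le\eta$. Otherwise $Y$ is, on $[0,z]$, either zero or a piece of a single $\pm g_i$. In the latter case the normed supremum in (4.1) is at most

$$\min(\kappa_iz^{1/2},\ \delta_iz^{-1/2}).$$

This exceeds $\eta$ for at most one $i$, since two such indices $l<i$ would give $\kappa_l\delta_i>\eta^2$. The origin lies in a copy of that particular $g_i$ with probability at most $2\rho=\eta$. So the expectation is at most $3\eta$, and $v(Y)\le4\eta$.

With probability at least $e^{-2}$ there is no Poisson point in $[-\ell,1]$, and then $\Phi(Y)=0$. On the other hand, $|\Phi(Y)|\ge r^3$ whenever a retained point falls in a certain subset of $[-\ell,0]$ of measure at least $r/2$. At most one retained point can do so, and retained points have intensity $\rho e^{-2}$. This event therefore has probability at least $e^{-2}/4$. Letting $r$ grow gives (4.6) with $p=e^{-2}/4$. □

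**5. Regression constants for the weighted processes.** For real $c\in L^2[0,1]$, with $c_{nj}$ as in (2.1), put

$$U_n^c(t)=n^{-1/2}\sum_{j=1}^nc_{nj}\{I(X_j\le t)-C(t)\},\qquad T_n^c(t)=n^{-1/2}\sum_{j=1}^nc_{nj}\{I(R_{nj}\le nt)-C(t)\}.$$

If $c$ has bounded variation, both processes converge for every sequence in $\mathfrak S$. This follows from A and (3.1) by the argument of Theorems 4.1 and 4.2 in [9]. Here the variation condition cannot be weakened.

THEOREM 5.1. *Suppose $c\in L^2[0,1]$ is not a.e. equal to a function of bounded variation. Then for some sequence in $\mathfrak S_0$, neither $\|U_n^c\|$ nor $\|T_n^c\|$ is tight.*

PROOF. Let $t$ range over the points $(t_1,1,\dots,1)$, and put

$$S_n=\sup_t|U_n^c(t)|,\qquad\Phi(g)=\sup_t\Big|\int_0^1c(s)\,g(s)^\#(t)\,ds\Big| .$$

In the situation of (4.5),

$$U_n^c(t)=n^{-1/2}\sum_jc_{nj}\{I(X_j\le t)-H_j(t)\}+\sum_{i<m}n^{-1/2}\sum_jc_{nj}y_{ij}^\#(t)+\int_0^1c^{(n)}(s)Y(s)^\#(t)\,ds .$$

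By conditional symmetrization and Doob's inequality, the supremum of the first term has second moment at most $16\|c\|_2^2$. By finite dependence and finite dimension, the supremum of the second has a bounded second moment, with a bound not involving $Y$. In the third term, $c^{(n)}\to c$ in $L^1$. So $S_n$ follows $\Phi$.

Given $\delta>0$, the hypothesis on $c$ provides $w\in C_c^\infty(0,1)$ with $|w|\le\delta/2$ and $\int cw'>2/\delta$. Choose a power $N$ of $2$ so large that $\int c(s)w'(s+y)\,ds>1/\delta$ for $|y|\le1/N$. For $0\le q<N$, let $h_q(u)$ equal $2N$ when $u_1$ lies in the first half of $(q/N,(q+1)/N]$, $-2N$ when it lies in the second half, and $0$ otherwise. The functions $h_q^\#$ are nonzero on disjoint sets, and each attains its maximum $1$ at a point $(t_1,1,\dots,1)$. Hence

$$g(x)=\sum_qw'(x-q/N)\,h_q$$

has $\operatorname{osc}g\le\delta$, and $\Phi(g(y+\cdot))\ge1/\delta$ for all $y\in[0,1]$. Lemma 4.3 and Theorem 4.2 give the assertion for $U_n^c$.

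Finally, $X_j\le t$ is equivalent to $R_{nj}\le nG_n(t)$. Since $C$ is Lipschitz, this gives $\|U_n^c\|\le\|T_n^c\|+k\|c\|_1\|V_n\|$. The assertion for $T_n^c$ follows. □

**6. The exact class of linear rank order statistics.** Call a kernel *reduced* if it is orthogonal to all additive kernels. Every kernel becomes reduced after subtraction of an additive one. In this section $\langle\cdot,\cdot\rangle$ denotes the integral of a product over $u\in[0,1]^k$. For reduced $a$, put

$$\Phi_a(g)=\int_0^1\langle a(s,\cdot),g(s)\rangle\,ds,\qquad f_h(s)=\langle a(s,\cdot),h\rangle\quad(0\le s\le1).$$

LEMMA 6.1. *For every reduced kernel, $S_n=n^{-1/2}\tilde S_n(a)$ follows $\Phi_a$.*

PROOF. In the situation of (4.5), choose $N=2^d$ so that all $m$ layers take values in $\mathcal H_d$. Let $Q$ denote dyadic cubes of side $1/N$, and let $Q(j)$ be the cube containing $X_j$. A *slab* is a set $\{u:u_i\in J_{Nq}\}$. For real numbers $b_j$,

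$$E\Big(\sum_{j=1}^nb_j\{I(X_j\in Q)-|Q|\}\Big)^2\le K'\sum b_j^2, \tag{6.1}$$

where $K'$ may depend on all the layers but not on $n$. Indeed, the conditionally centered parts are orthogonal, the earlier layers contribute centered finitely dependent sequences, and the last layer contributes $O(n^{-1/2})$ for each $j$.

Let $\hat Q$ be the box whose corners are the images under $G_n$ of the corners of $Q$. By (6.1), the corners move by $O_P(n^{-1/2})$. We may thus assume that all $\hat Q$ have positive volume. Write $\chi_Q=I_Q/|Q|$, and similarly $\chi_{\hat Q}$.

Let $\mathcal G$ be generated by the layers and $Q(1),\dots,Q(n)$. Given $\mathcal G$, the $X_j$ are independent and uniform on their cubes. Hence the $i$th ranks within a slab of direction $i$ form a uniform permutation, independently for all slabs and directions. In particular, $R_{nj}/n$ is uniform on the lattice points of $\hat Q(j)$.

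*The conditional variance.* For $j\ne l$, the $i$th ranks of $X_j$ and $X_l$ have conditional maximal correlation $1/(q-1)$ if the two points share a slab of direction $i$ containing $q$ observations, and $0$ otherwise. For the rank vectors, the conditional expectation operator is a tensor product over $i$. Their maximal correlation is thus the largest of these $k$ numbers, and at most their sum. Let $\sigma_j^2$ be the conditional variance of $a_n(j,R_{nj})$. Summing over the slabs, with $2\sigma_j\sigma_l\le\sigma_j^2+\sigma_l^2$, gives

$$\operatorname{Var}(S_n\mid\mathcal G)\le\frac{k+1}n\sum_j\sigma_j^2\le(k+1)\sum_j\int_{J_{nj}}\langle a^2(s,\cdot),\chi_{\hat Q(j)}\rangle\,ds .$$

Replacing $\hat Q(j)$ by $Q(j)$ changes the last sum by at most $\sum_Q\iint a^2|\chi_{\hat Q}-\chi_Q|=o_P(1)$. The new sum has expectation $\|a\|_2^2$, since $X_j$ is uniform. Therefore

$$\limsup_nP\big(|S_n-E(S_n\mid\mathcal G)|>x\big)\le(k+1)\|a\|_2^2/x^2 . \tag{6.2}$$

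*The conditional mean.* Put

$$A_j=n\int_{J_{nj}}a(s,\cdot)\,ds,\qquad\bar A=\int_0^1a(s,\cdot)\,ds,\qquad W_Q=n^{-1/2}\sum_j\{I(X_j\in Q)-|Q|\}A_j .$$

Each $A_j$ has integral zero, and the boxes $\hat Q$ partition the cube. Hence

$$E(S_n\mid\mathcal G)=\sum_Q\langle W_Q,\chi_{\hat Q}\rangle+\sum_Qn^{1/2}(|Q|-|\hat Q|)\langle\bar A,\chi_{\hat Q}\rangle . \tag{6.3}$$

By (6.1), $\|W_Q\|_2=O_P(1)$. Since $\|\chi_{\hat Q}-\chi_Q\|_2=o_P(1)$, we may replace $\chi_{\hat Q}$ by $\chi_Q$ in both sums, with error $o_P(1)$.

Up to $O_P(1/n)$, the difference $|Q|-|\hat Q|$ is a sum of $k$ terms, each depending on $Q$ only through one of its slabs. As $a$ is reduced, $\bar A$ integrates to zero over every slab. So the second sum in (6.3) is $o_P(1)$.

The first sum has become $n^{-1/2}\sum_j\langle A_j,\chi_{Q(j)}\rangle$. Its conditional mean given the layers is

$$\sum_{i<m}n^{-1/2}\sum_j\langle A_j,y_{ij}\rangle+\sum_j\int_{J_{nj}}\langle A_j,Y(s)\rangle\,ds, \tag{6.4}$$

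and its deviation from this mean has second moment at most $n^{-1}\sum\|A_j\|_2^2\le\|a\|_2^2$. By finite dependence, the first term of (6.4) has a second moment bounded in terms of $a$ and the first $m-1$ layers and scales. The second term tends to $\Phi_a(Y)$. Together with (6.2), this proves (4.5). □

The next proof adapts two devices from the theory of summing operators: the separation argument of Pietsch, and the truncation argument used in proofs of Grothendieck's inequality (see [3], Chapters 1 and 2).

LEMMA 6.2. *If a reduced kernel $a$ violates Condition F, then $\Phi_a$ is unbounded.*

PROOF. Let $N=2^d$ and $\Gamma_d=\{1/N,\dots,1\}^k\setminus\{\mathbf 1\}$. The map $h\mapsto h^\#|_{\Gamma_d}$ is a linear bijection of $\mathcal H_d$ onto $\mathbb R^{\Gamma_d}$. Since $h^\#$ is multilinear on each cube, $|h|_*=\max_{\Gamma_d}|h^\#|$. For $\mathcal H_d$-valued functions $\psi$ put

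$$\Lambda(\psi)=\Phi_a\big(N\{\psi(\cdot)-\psi(\cdot-1/N)\}\big).$$

Extend $\Lambda$ linearly to complex values, and put

$$\Lambda_\xi(h)=\Lambda(e^{-\mathrm i\xi\,\cdot}h)=N(1-e^{\mathrm i\xi/N})\hat f_h(\xi).$$

Let $B_d^2$ be the supremum of $\sum_q|\Lambda_{\xi_q}(h_q)|^2$ over all finite families of real $\xi_q$ and $h_q\in\mathcal H_d+\mathrm i\mathcal H_d$ such that

$$\sum_q|h_q^\#(t)|^2\le1\qquad\text{for all }t\in\Gamma_d. \tag{6.5}$$

It is finite, because $|\Lambda_\xi(h)|\le2N\|a\|_2\|h\|_2$ and the dimension is finite.

For arbitrary finite families, the functions $t\mapsto\sum_q\{B_d^2|h_q^\#(t)|^2-|\Lambda_{\xi_q}(h_q)|^2\}$ form a convex cone in $\mathbb R^{\Gamma_d}$. This cone misses the open negative orthant. By separation, some probability measure on $\Gamma_d$ gives all its members a nonnegative integral. Averaging it with the uniform distribution, we obtain a probability measure $\nu_d$ with support $\Gamma_d$ such that

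$$|\Lambda_\xi(h)|\le2B_d\|h^\#\|_{L^2(\nu_d)}\qquad\text{for all }\xi\text{ and }h\in\mathcal H_d+\mathrm i\mathcal H_d. \tag{6.6}$$

*We show that $B_d\to\infty$.* Otherwise there is a subsequence along which $2B_d\le K$ and $\nu_d\to\nu$ weakly. Each $h^\#$ is continuous, so (6.6) yields

$$|\xi\hat f_h(\xi)|\le K\|h^\#\|_{L^2(\nu)}\qquad\text{for all }\xi\text{ and }h\in\mathcal H+\mathrm i\mathcal H. \tag{6.7}$$

Taking $\xi=2\pi l$, $l\ne0$, and using Parseval's identity, we get $\|f_h-\hat f_h(0)\|_2\le K\|h^\#\|_{L^2(\nu)}$. Moreover

$$(2/\pi)|\hat f_h(0)|\le|\hat f_h(\pi)|+\|f_h-\hat f_h(0)\|_2 .$$

Thus $|\hat f_h(2\pi l)|\le K''(1+|l|)^{-1}\|h^\#\|_{L^2(\nu)}$ for every integer $l$, including $0$.

Let $\mathcal K$ be the closure of $\{h^\#:h\in\mathcal H\}$ in $L^2(\nu)$. By the last bound, $h^\#\mapsto f_h$ defines a Hilbert–Schmidt operator from $\mathcal K$ to $L^2[0,1]$. So there is a $\gamma\in L^2([0,1];\mathcal K)$ with

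$$f_h(s)=\int\gamma(s,t)h^\#(t)\,d\nu(t)\quad\text{a.e.}$$

Since $\hat\gamma(\xi)$ lies in the complexification of $\mathcal K$, (6.7) gives $[\gamma]\le K$. By Fubini's theorem, $a(s,u)-\int I(u\le t)\gamma(s,t)\,d\nu(t)$ is orthogonal to $\mathcal H$ for almost every $s$. It is therefore a function of $s$ alone, and Condition F holds. This is a contradiction.

*We now produce the signals of Lemma 4.3.* Choose a family satisfying (6.5) with $\sum_q|\Lambda_{\xi_q}(h_q)|^2\ge B_d^2/4$. Let the real and imaginary parts of all $\zeta_q$ be independent standard normal variables, and put

$$\psi(x)=\sum_q\operatorname{Re}\big(\zeta_qe^{-\mathrm i\xi_qx}h_q\big).$$

This process is stationary and centered Gaussian. Each $\psi(x)^\#(t)$, $t\in\Gamma_d$, has variance at most $1$, while $\Lambda(\psi)$ has variance at least $B_d^2/4$.

Fix an absolute constant $M$ such that $E(|Z|-M)_+^2\le200^{-2}$ for standard normal $Z$. Define the stationary $\mathcal H_d$-valued process $\psi_M$ by truncating the values $\psi(x)^\#(t)$, $t\in\Gamma_d$, at $\pm M$. By (6.6), Lemma 2.2 applies to $\Lambda$ with constant $2B_d$, on the space $\mathcal H_d$ normed by $\|h^\#\|_{L^2(\nu_d)}$. It gives $E\Lambda(\psi-\psi_M)^2\le(B_d/100)^2$. Consequently

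$$P(|\Lambda(\psi_M)|<B_d/10)\le P(|Z|<0.4)+0.01<\tfrac12 .$$

By stationarity and Fubini's theorem, some path of $\psi_M$ satisfies $|\Lambda(\psi_M(y+\cdot))|\ge B_d/10$ on a set of $y\in[0,1]$ of measure at least $\frac12$. For this path put

$$g(x)=\frac{\delta N}{2M}\{\psi_M(x)-\psi_M(x-1/N)\},\qquad0\le x\le2 .$$

Since $|\psi_M(x)|_*\le M$, we have $\operatorname{osc}g\le\delta$. On the set just found, $|\Phi_a(g(y+\cdot))|\ge\delta B_d/(20M)$, which exceeds $1/\delta$ for large $d$. Lemma 4.3 completes the proof. □

We arrive at the main result.

THEOREM 6.3. *For a kernel $a\in L^2([0,1]^{k+1})$, the following are equivalent.*

(i) *Condition F holds.*

(ii) *For every sequence in $\mathfrak S$, $n^{-1/2}(\tilde S_n(a)-n\mu)\Rightarrow N(0,\sigma^2)$ for some $\mu$ and $\sigma^2\ge0$.*

(iii) *For every sequence in $\mathfrak S_0$, $n^{-1/2}(\tilde S_n(a)-\alpha_n)$ is tight for some constants $\alpha_n$.*

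*If Condition F fails, there is a sequence in $\mathfrak S_0$ that violates (iii) and for which no constants $\alpha_n$ and $\beta_n>0$ give $(\tilde S_n(a)-\alpha_n)/\beta_n\Rightarrow N(0,1)$.*

PROOF. Theorem 3.2 shows that (i) implies (ii), and (ii) implies (iii). If (i) fails, pass to the reduced kernel and apply Lemmas 6.1 and 6.2 and Theorem 4.2. □

The statistics of [9] correspond to products $a(s,u)=c(s)\varphi(u)$. Write $\varphi\in BV$ if $\varphi(u)=\lambda([u,\mathbf 1])$ a.e. for some finite signed measure $\lambda$ on $[0,1]^k$. Up to null sets, this is bounded variation in the sense of Hardy and Krause.

THEOREM 6.4. *Let $a(s,u)=c(s)\varphi(u)$, with $c$ and $\varphi$ square integrable.*

a) *If neither factor is a.e. constant, the statements of Theorem 6.3 hold if and only if*

$$\varphi\in BV\qquad\text{and}\qquad\sup_{\xi\in\mathbb R}\Big|\xi\int_0^1e^{-\mathrm i\xi s}c(s)\,ds\Big|<\infty . \tag{6.8}$$

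b) *If $c\equiv1$, they hold if and only if $\varphi$ is the sum of an additive function and a function in $BV$.*

c) *If the condition on $\varphi$ in a) or b) fails, the counterexample of Theorem 6.3 can be taken absolutely regular.*

PROOF. For sufficiency in a) and b), take $\nu$ proportional to $|\lambda|$ and $\gamma(s,t)=c(s)\,(d\lambda/d\nu)(t)$. The case $\lambda=0$ is trivial.

Conversely, suppose that

$$c(s)\varphi(u)=\int I(u\le t)\gamma(s,t)\,d\nu(t)+b_0(s)+b(u),$$

with $b$ additive and $[\gamma]<\infty$. Integration over $s$ proves b). In case a), integration against $c(s)-\int c$ removes $b$ and shows that $\varphi\in BV$. Next choose $h\in\mathcal H$ with $\langle\varphi,h\rangle=1$. Integration against $h$ gives $c(s)=\int\gamma(s,t)h^\#(t)\,d\nu+\text{const}$ on $[0,1]$, so that $[c]<\infty$.

For c), write the reduced kernel as $c\varphi-b_0-b$. Then $f_h=\langle\varphi,h\rangle c-\langle b,h\rangle$. In case a), $\langle\varphi,h\rangle$ is unbounded on $\{|h|_*\le1\}$. Otherwise the Hahn–Banach and Riesz theorems would give $\langle\varphi,h\rangle=\int h^\#d\lambda$, and hence $\varphi\in BV$. In case b), the constant $f_h=\langle\varphi-b,h\rangle$ is unbounded on that set for the same reason.

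Take $\rho=1$ and the constant pulse $h/\ell$ on $[0,\ell)$, with $\ell\le\frac12$. With probability $e^{-2}$ there is no Poisson point in $[-1,1]$, and then $\Phi_a(Y)=0$. For $E\subset[0,1-\ell]$, with probability $e^{-2}|E|$ there is exactly one point $\tau$ in $[-1,1]$ and it lies in $E$. In that event

$$\Phi_a(Y)=\pm\ell^{-1}\int_\tau^{\tau+\ell}f_h(s)\,ds .$$

In case a), the moving averages of $c$ converge in measure to the nonconstant function $c$ as $\ell\to0$. Hence there is an $\eta>0$ such that, for all small $\ell$ and all $h$, the last expression has absolute value at least $\eta|\langle\varphi,h\rangle|$ on a set $E$ of measure at least $\eta$. In case b), its absolute value is $|\langle\varphi-b,h\rangle|$ for every $\tau\in[0,1-\ell]$.

Now choose first $\ell$ small, and then $h$ with $|h|_*$ small and the pairing large. By (4.3), condition (4.6) holds with $\rho\ell\le\varepsilon$. Lemma 6.1 and Theorem 4.2 finish the proof. □

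EXAMPLE 1. In a) and b), let $\varphi\in BV$ be nonconstant, for instance the Wilcoxon scores.

a) Let $c(s)=\sum_{l\ge1}b_l2^{-l}\cos(2\pi2^ls)$, where $\sum|b_l|2^{-l}<\infty$. Then (6.8) holds if and only if $(b_l)$ is bounded. Necessity is seen at $\xi=2\pi2^l$. For sufficiency, at most three frequencies $2\pi2^l$ lie in $[|\xi|/2,2|\xi|]$, and each contributes $O(1/|\xi|)$ to $\hat c(\xi)$. Every other term contributes $O(2^{-l}/|\xi|)$.

For $b_l=1$, the function $c$ is nowhere differentiable (Hardy [6]). The rank statistic is nevertheless asymptotically normal for every sequence in $\mathfrak S$, although by Theorem 5.1 the process $T_n^c$ need not be tight.

For $b_l=l$, the function $c$ satisfies a Hölder condition of every order less than one, and normality fails. It fails even for an absolutely regular sequence. To see this, fix $h$ with $\langle\varphi,h\rangle=1$ and use the pulse $\delta2^l\cos(2\pi2^lx)h$ on $[0,\ell)$ in the proof of Theorem 6.4 c). Its oscillation is at most $\delta|h|_*$. A single point $\tau\in[0,\frac12]$ gives

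$$\Phi_a(Y)=\pm\delta\{\tfrac12b_l\,\ell\cos(2\pi2^l\tau)+O(1)\},$$

uniformly in $l$ and $\tau$. Choose $\ell$ small, then $\delta$ small, then $l$ large.

b) Integration by parts shows that $c(s)=\log|s-\frac12|$ satisfies (6.8). For $c(s)=\log s$, the quantity $|\xi\hat c(\xi)|$ grows like $\log|\xi|$. Thus the first regression function gives asymptotic normality throughout $\mathfrak S$, and the second does not.

c) Functions in $BV$ are bounded. So the two-sample statistic with averaged normal scores falls under Theorem 6.4 c). The same is true of the corresponding bivariate normal scores correlation, whose scores function has unbounded rectangle increments. Assumptions A and B do not ensure asymptotic normality of either statistic, even together with absolute regularity.

d) Let $k=1$ and $a(s,u)=I(u>s)$. Then $\tilde S_n(a)$ counts the indices with $R_{nj}>j$, those with $R_{nj}=j$ counting one half. Here $\langle a(s,\cdot),h\rangle=-h^\#(s)$. Condition F would therefore give $|l\,\widehat{h^\#}(2\pi l)|\le K|h|_*$ for all integers $l$ and all $h\in\mathcal H$. This is false when $l$ is large and $h^\#$ approximates $\sin(2\pi ls)$. So this counting statistic is not asymptotically normal for some sequence in $\mathfrak S_0$.
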